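# A Square-Root Law for Localized Inference in Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized inference approximates the marginal of one variable from a region around it. Under Dobrushin's condition with coefficient $c<1$, the comparison theorem asks for a radius of order $1/(1-c)$, and hence for a number of nodes exponential in $1/(1-c)$. We determine how large the region has to be for Ising models of maximum degree $\Delta$ with arbitrary couplings and fields. For $c\ge1/2$, the worst-case decay length is of order $\min\{(1-c)^{-1},\,\Delta+(1-c)^{-1/2}\}$. When $1-c$ is below a constant times $\Delta^{-2}$, we find the worst-case rate exactly: it is the rate of the one-dimensional chain. We also give an expansion algorithm that certifies error $\varepsilon$ with $(1-c)^{-1/2}\varepsilon^{-O(\Delta\log\Delta)}$ nodes, and prove a matching lower bound for $c\ge 1-1/\Delta$. The algorithm remains polynomial at $c=1$.

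## 1 Introduction

Computing a marginal distribution is a basic task for graphical models. When the graph is very large and only one variable is queried, it is natural to work on a small subgraph containing that variable. Chen, Peng and Liu (2017) justify this with Dobrushin's comparison theorem. If the Dobrushin coefficient $c$ is below one, their Theorem 2 guarantees error $\varepsilon$ on a ball whose radius is of order $(1-c)^{-1}\log\frac1{\varepsilon(1-c)}$ as $c\to1$.

However, a ball of radius $r$ can contain about $(\Delta-1)^r$ nodes. The resulting size bound is a power of $1/\varepsilon$ whose exponent diverges as $c\to1$. The grid models in their experiments have coefficients on both sides of one. This raises a question: does localized inference really become exponentially expensive as $c$ approaches one?

In this work, we show that it does not, and we find the true cost. At fixed degree, both the radius and the *number of nodes* grow only like $(1-c)^{-1/2}$. The reason is that an Ising model cannot come close to equality in the comparison theorem at a node where influence branches. Such a node always loses a factor $1-\Omega(1/\Delta)$, even when $c=1$. The only nodes that avoid this loss look like interior nodes of a cold one-dimensional chain, and long chains are cheap to explore.

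**Related Work.** The comparison theorem gives the decay rate $c^r$ and covariance sums of order $1/(1-c)$ (Dobrushin, 1970; Föllmer, 1982). Simon (1979) examined the sharpness of the uniqueness criterion. We know of no earlier determination of the optimal rate in terms of $c$ and $\Delta$.

The closest square-root law is due to Gosset and Huang (2016). They bound the correlation length of a frustration-free system by the inverse square root of its spectral gap. Their result controls covariances. Localized inference requires control of worst-case boundary conditions, on spheres that may be exponentially large.

Sharp criteria are known in terms of a uniform bound on the couplings (Zhang et al., 2011; Mossel and Sly, 2013), and for homogeneous antiferromagnets (Weitz, 2006; Li et al., 2013; Sinclair et al., 2014). Dobrushin's condition does not imply these hypotheses, since it allows inhomogeneous and arbitrarily strong couplings. Mooij and Kappen (2007) give field-dependent contraction tests for belief propagation. Chen, Feng, Guo, Zhang and Zou (2024) obtain deterministic counting from bounded coupling independence, a quantity that is unbounded as $c\to1$. Yin and Zhang (2026) remove the degree from the running-time exponent for several spin systems, whereas we remove the gap $1-c$.

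We use Weitz's self-avoiding walk tree. The idea of locating the worst messages at a nearly symmetric point comes from the potential method of Li et al. and Sinclair et al. Correlation coefficients appear as weights of non-backtracking walks in Watanabe and Fukumizu (2009).

## 2 Background on Ising Models

Let $G=(V,E)$ be a simple graph with $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge3$. An Ising model on $G$ is a distribution
$$\mu(x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{\pm1\}^V,$$
with real fields $h_i$ and nonzero real couplings $J_{ij}$.

The Dobrushin matrix entry $C_{ij}$ is the largest change in $\mu(x_i=1\mid x_{V\setminus i})$ that can be caused by flipping $x_j$. It vanishes off the edges, and on an edge it equals
$$C_{ij}=\max_x\frac{\sinh2|J_{ij}|}{\cosh2J_{ij}+\cosh2\big(h_i+\sum_{k\ne j}J_{ik}x_k\big)}.\tag{1}$$
In particular, $C_{ij}\le\tanh|J_{ij}|$. This is the exact coefficient used by Chen, Peng and Liu.

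For $0<c\le1$, let $\mathcal M(c,\Delta)$ be the class of models with $\max_i\sum_jC_{ij}\le c$. The class is closed under conditioning on spins, so all our bounds also hold in the presence of evidence. We write
$$L_c=\sqrt{1-c^2},\qquad \lambda_c=\frac{1-L_c}{c}=\sqrt{\frac{1-L_c}{1+L_c}}.$$
As $c\to1$, we have $1-\lambda_c\sim\sqrt{2(1-c)}$. Logarithms are natural, and all implied constants are absolute.

## 3 Localized Inference and Edge Correlations

Fix a query node $o$ and a region $\alpha\ni o$. A *localized model* is the Ising model on $\alpha$ with the original couplings and with fields
$$h_i+\sum_{j\notin\alpha}J_{ij}\sigma_{ij},\qquad \sigma_{ij}\in[-1,1].$$
Dropping the cut edges corresponds to $\sigma=0$. Mean-field boundary terms and fixed boundary spins are other choices of $\sigma$.

The *width* $W(\alpha)$ is the largest difference between the probabilities of $x_o=1$ in two localized models. The true marginal is an average over boundary spins, so every localized model has error at most $W(\alpha)$.

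The localized marginal is monotone in each $\sigma_{ij}$ separately, so its extremes occur at $\sigma_{ij}=\pm1$. These values are boundary conditions once each cut edge is given its own outer endpoint. The comparison theorem therefore gives the following bound for $B_r=\{v:\operatorname{dist}(o,v)<r\}$.

**Theorem 1** (Dobrushin, 1970; Föllmer, 1982). *If $\mu\in\mathcal M(c,\Delta)$ and $r\geq 1$, then $W(B_r)\le c^r$.*

To improve on this, we study one node at a time. A *star* consists of a center $x_0$ with field $h$ and leaves $x_1,\dots,x_d$ with couplings $J_1,\dots,J_d>0$, where $d\le\Delta$. The star of a node $i$ has parameters $h_i$ and $|J_{ij}|$. Let $C_j$ be the coefficient (1) for the influence of leaf $j$ on the center. The star is *$c$-Dobrushin* if $\sum_jC_j\le c$.

**Lemma 1.** *Let $c\le1$. A $c$-Dobrushin star remains $c$-Dobrushin if we*

*(a) delete a leaf $j$ and add any $u\in[-J_j,J_j]$ to $h$, or*

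*(b) decrease a coupling to a smaller positive value.*

In particular, every localized model of a member of $\mathcal M(c,\Delta)$ is again in $\mathcal M(c,\Delta)$.

We next single out the stars that resemble a node of a cold chain. Given two leaves, labelled 1 and 2, put
$$R=\sum_{j\ge3}J_j,\qquad \Psi(H)=\frac{\cosh2H+\cosh2(J_1-J_2)}{\cosh2H+\cosh2(J_1+J_2)},\qquad L=\frac{\cosh(J_1-J_2)}{\cosh(J_1+J_2)}.$$
The star is a *wire* if, for some choice of these two leaves, $\Psi(H)\le10^{-4}$ at some $H\in[h-R,h+R]$. We then call edges 1 and 2 its *main edges*, the others its *side edges*, and $L$ its *length*.

Now place arbitrary fields $g_1,\dots,g_d$ on the leaves. Let $\rho_j$ be the correlation coefficient of $x_0$ and $x_j$, and define
$$F_\lambda=\sum_{j=1}^d\frac{\rho_j}{\lambda+\rho_j}.$$

**Theorem 2.** *There is an absolute constant $\kappa\in(0,1/10]$ such that the following holds for every $c$-Dobrushin star with $c\le1$ and all leaf fields.*

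*(a) If the star is a wire, then*
$$L_c\le L\le\tfrac1{100},\qquad |h|+R\le3(L^2-L_c^2),\qquad F_{\lambda_c}\le1,\qquad F_1\le1-L/5.$$

*(b) If the star is not a wire, then $F_1\le1-\kappa/\Delta$.*

The slack in (b) has a simple source. The coefficient $C_j$ is a maximum over the other leaves. When influence branches, those leaves make the local field fluctuate by at least order $\Delta^{-1/2}$. The average influence then falls short of $C_j$ by a relative amount of at least order $1/\Delta$.

In a wire, $\tanh J_1\tanh J_2=(1-L)/(1+L)>0.98$, while $R\le3\cdot10^{-4}$. The main edges are thus the two strongest, and a main edge of one wire is never a side edge of another. Since $\Psi$ increases with $|H|$, a wire can be recognized in $O(\Delta)$ operations. Lemma 1 and Theorem 2 are proved in the appendix.

## 4 Optimal Distance-based Bound

The inequality $F_\lambda\le1$ at every node forces correlations, summed over non-backtracking walks, to decay at rate $\lambda$. This gives our first main result.

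**Theorem 3.** *Let $\mu\in\mathcal M(c,\Delta)$ with $c<1$, and let $\lambda=\max\{\lambda_c,\,1-\kappa/\Delta\}$. Then, for all $o$ and $r\geq1$,*
$$W(B_r)\le4\lambda^r,\qquad \sum_{v\in V}|\operatorname{Cov}(x_o,x_v)|\le\frac2{1-\lambda}.$$

The proof is in the appendix. To state its sharpness, let $W_r(c,\Delta)$ be the supremum of $W(B_r)$ over $\mathcal M(c,\Delta)$. Define the worst-case decay length $\xi$ by $e^{-1/\xi}=\limsup_rW_r(c,\Delta)^{1/r}$.

**Corollary 1.** *For $1/2\le c<1$,*
$$\xi=\Theta\Big(\min\Big\{\frac1{1-c},\ \Delta+\frac1{\sqrt{1-c}}\Big\}\Big).$$
*If moreover $1-c\le\kappa^2/(2\Delta^2)$, then $\lambda_c^r\le W_r(c,\Delta)\le4\lambda_c^r$ for every $r\geq1$.*

There are thus three regimes. The comparison theorem has the right order only when $\Delta$ is at least of order $(1-c)^{-1}$. For degrees between $(1-c)^{-1/2}$ and $(1-c)^{-1}$, the decay length is of order $\Delta$. For sufficiently small degrees, no choice of graph, signs or fields decays at a slower rate than the chain.

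## 5 Size-based Bound and Weighted Expansion

The ball given by Theorem 3 can still have exponentially many nodes in $(1-c)^{-1/2}$. We avoid this by going far only along wires. Assign a cost to each step of a walk from $o$:

- A step out of a node that is not a wire costs $1$.
- A step out of a wire of length $L$ costs $L$ along a main edge, and $\log(1/L)$ along a side edge.

> **Algorithm 1. Weighted expansion**
>
> 1. **Input:** a model $\mu$, a query node $o$, and an accuracy $\varepsilon\in(0,1/2]$.
> 2. Set $M=(\Delta/\kappa)\log(4/\varepsilon)$.
> 3. Enumerate the self-avoiding walks from $o$ of total cost less than $M$.
> 4. Return the set $\alpha$ of their endpoints.

The algorithm needs neither $c$ nor the matrix $C$.

**Theorem 4.** *Let $\mu\in\mathcal M(c,\Delta)$ with $c\le1$. Algorithm 1 returns a region with $W(\alpha)\le\varepsilon$. The number of walks it enumerates, and hence $|\alpha|$, is at most*
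$$\min\{n,(1-c)^{-1/2}\}\cdot\varepsilon^{-O(\Delta\log\Delta)}.$$

Both the square root and the exponent are necessary, and they are necessary simultaneously.

**Theorem 5.** *Let $1-1/\Delta\le c<1$ and $\varepsilon<1/(1024\Delta)$. There are a model in $\mathcal M(c,\Delta)$ and a query node for which every region with $W(\alpha)\le\varepsilon$ satisfies*
$$|\alpha|\ge\tfrac14(1-c)^{-1/2}\,\varepsilon^{-\frac{\Delta}{16}\log(\Delta-1)}.$$

Both proofs are in the appendix.

### Computational Complexity

We count arithmetic operations and evaluations of elementary functions. The enumerated walks form a truncation of Weitz's tree. The proof of Theorem 4 shows that the root marginal of this tree, with any fields at the truncation points, is within $\varepsilon$ of the true marginal. Computing it takes $O(\Delta)$ operations per walk, so the size bound is also a running-time bound.

To estimate the partition function, process the nodes in turn with accuracy $\varepsilon/(10n)$, fixing each spin to a value of estimated probability at least $1/2$. The product of these estimates approximates $\mu(x)$ for the resulting configuration $x$. Dividing the unnormalized weight of $x$ by this product gives the following.

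**Corollary 2.** *On $\mathcal M(1,\Delta)$, the partition function can be approximated deterministically within a factor $1\pm\varepsilon$ in $(n/\varepsilon)^{O(\Delta\log\Delta)}$ operations.*

## 6 Examples

All models in this section have zero field.

### 6.1 Ising Chain

A node with two positive couplings $J,J'$ has row sum $\tanh(J+J')$ by (1). A path with $\tanh2J=c$ therefore lies in $\mathcal M(c,\Delta)$, and it has $\tanh J=\lambda_c$. At an endpoint, $W(B_r)=\lambda_c^r$. At the middle of a long path, the covariance sum tends to $(1+\lambda_c)/(1-\lambda_c)$. So the covariance bound in Theorem 3 is sharp up to an additive 1 whenever $\lambda=\lambda_c$.

### 6.2 Regular Tree

Take a tree with $\Delta-1$ children per internal node and $\tanh J=c/\Delta$. It lies in $\mathcal M(c,\Delta)$. Under the plus boundary condition at depth $r$, the field at the root satisfies
$$y_r=(\Delta-1)\operatorname{artanh}(\tanh J\tanh y_{r-1}).$$
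Hence $y_r\to0$ and $W(B_r)^{1/r}\to c(1-1/\Delta)$.

### 6.3 2D Ising Grid

Take horizontal couplings $J>0$ and vertical couplings $J'>0$. By (1), every row sum on the infinite grid is at most $1+\tanh2J'+2\tanh J'\le1+4J'$, whatever the value of $J$. The model is ordered when $\sinh2J\sinh2J'>1$ (Onsager, 1944). Thus, already for $\Delta=4$, no bound $c>1$ on the row sums guarantees that the width tends to zero.

## 7 Conclusion

We determined the worst-case radius of localized inference for bounded-degree Ising models under Dobrushin's condition, and the worst-case region size near $c=1$. At fixed degree both scale as $(1-c)^{-1/2}$, and the chain is extremal. The constant $\kappa$ from our proof is very small, so the results are asymptotic. It remains open to find its best value, and to decide whether the square-root law extends to larger alphabets or higher-order interactions.

## Appendix

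### Calculation of Correlations

For a star, define
$$Q(x)=\tanh\Big(h+\sum_jJ_jx_j\Big),\quad Y_j=h+\sum_{k\ne j}J_kx_k,\quad \delta_j=\frac{\sinh2J_j}{\cosh2J_j+\cosh2Y_j}.$$
Then $Q$ is the conditional mean of $x_0$ given the leaves, $\delta_j$ is its slope in $x_j$, and $C_j=\max\delta_j$.

Given leaf fields $g$, let $m_j$ and $s_j=(1-m_j^2)^{1/2}$ be the mean and standard deviation of $x_j$, for $0\le j\le d$. Summing out leaf $j$ adds the field
$$u_j=\operatorname{artanh}(\tanh J_j\tanh g_j)\in(-J_j,J_j)$$
to the center. So $(x_0,x_j)$ is a two-spin model with fields $H_j=h+\sum_{k\ne j}u_k$ and $g_j$.

The conditional means $\mathbb E[x_0\mid x_j]$ and $\mathbb E[x_j\mid x_0]$ are affine, with respective slopes
$$a_j=\frac{\sinh2J_j}{\cosh2J_j+\cosh2H_j}=\rho_j\frac{s_0}{s_j},\qquad b_j=\frac{\sinh2J_j}{\cosh2J_j+\cosh2g_j}=\rho_j\frac{s_j}{s_0}=\frac{du_j}{dg_j}.\tag{2}$$
Consequently
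$$\rho_j^2=a_jb_j=\frac{\cosh2J_j-\cosh2u_j}{\cosh2J_j+\cosh2H_j},\qquad 0<\rho_j\le\tanh J_j.\tag{3}$$
Because conditional means are affine, $\mathbb E\operatorname{Var}(x_j\mid x_0)=s_j^2(1-\rho_j^2)$, and correlation coefficients multiply along paths in a tree.

### Proof of Lemma 1

Let the leaf be $d$. Extend $Q$ affinely in its last argument to $[-1,1]$. Its slope in that argument is at most $C_d$, and flipping $x_j$ for $j<d$ changes it by at most $2C_j$.

Give leaf $d$ the field $gx'$, chosen as follows.

- In (a), take $x'=1$ and choose $g$ so that $u_d=u$. The cases $u=\pm J_d$ follow by continuity.
- In (b), let $x'$ be a new spin, and choose $g>0$ so that $\operatorname{artanh}(\tanh J_d\tanh g)$ is the desired coupling.

In both cases, summing out $x_d$ gives the new star.

Write $\tanh(J_dx_0+gx')=bx_0+b'x'$. Here $0<b<1$, and in case (b) also $0<b'<1-b$. The conditional mean $m=\mathbb E[x_0\mid x_1,\dots,x_{d-1},x']$ satisfies
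$$m=Q(x_1,\dots,x_{d-1},\,bm+b'x').$$
Flipping $x_j$ for $j<d$ therefore changes $m$ by at most $2C_j/(1-bC_d)$. In case (b), flipping $x'$ changes it by at most $2(1-b)C_d/(1-bC_d)$. The new row sum is thus at most $(c-bC_d)/(1-bC_d)\le c$. ∎

### Proof of Theorem 2(a)

Put $S=J_1+J_2$, $S'=J_1-J_2$ and $\mathcal H=[h-R,h+R]$. Since $\Psi$ increases with $|H|$ and $\Psi(0)=L^2$, we have $\operatorname{sech}S\le L\le1/100$.

By Lemma 1(a), the two-leaf star $(H;J_1,J_2)$ is $c$-Dobrushin for every $H\in\mathcal H$. Suppose $H\ge0$, the other case being symmetric. Evaluating each of its coefficients with the other leaf at $-1$ gives
$$c\ge\varphi+\tanh(S-H),\qquad \varphi=\frac{\sinh2H}{\cosh2H+\cosh2S'}.$$
Moreover,
$$\tanh S-\tanh(S-H)=\frac{\sinh2H+(\cosh2H-1)\tanh S}{\cosh2H+\cosh2S}\le2\Psi(H)\varphi.$$
So whenever $\Psi(H)\le1/4$, we have $0\le\varphi\le2(c-\tanh S)$.

Such an $H$ exists because the star is a wire. Hence $c\ge\tanh S\ge1/2$, which gives $L_c\le\operatorname{sech}S\le L$ and
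$$c-\tanh S\le c^2-\tanh^2S=\operatorname{sech}^2S-L_c^2.$$
Since $\cosh2H+\cosh2S'\le2\cosh2H\cosh^2S'$, every $H\in\mathcal H$ with $\Psi(H)\le1/4$ satisfies $\tanh2|H|\le4(L^2-L_c^2)$. Therefore
$$|H|\le3(L^2-L_c^2).\tag{4}$$
For such $H$ we have $\Psi(H)\le L^2\cosh2H<1/4$. Thus $\{H\in\mathcal H:\Psi(H)\le1/4\}$ is nonempty, closed and relatively open, so it equals $\mathcal H$. Now (4) gives $|h|+R\le3(L^2-L_c^2)$.

It remains to bound $F_\lambda$. By (3), $\rho_1\rho_2\le(1-L)/(1+L)$, and
$$1-F_\lambda\ge\frac{\lambda^2-\rho_1\rho_2}{(\lambda+\rho_1)(\lambda+\rho_2)}-\frac R\lambda.$$
For $\lambda=1$, the right side is at least $L/4-3L^2\ge L/5$.

For $\lambda=\lambda_c\ge1/2$, the numerator is at least
$$\frac{2(L-L_c)}{(1+L)(1+L_c)}\ge L-L_c.$$
The right side is then at least $(L-L_c)(\tfrac14-12L)\ge0$. ∎

### Proof of Theorem 2(b)

Let $\mathbb P^\pm$ be the law conditional on $x_0=\pm1$. Under either law the leaves are independent. Define
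$$t_j=\frac{a_j(1-b_j)}{1-\rho_j^2},\qquad \omega_j^\pm=\frac{\mathbb P(x_0=\pm1)\operatorname{Var}^\pm(x_j)}{s_j^2(1-\rho_j^2)},\qquad \bar\delta_j=\omega_j^+\mathbb E^+\delta_j+\omega_j^-\mathbb E^-\delta_j.$$
Then $t_j>0$ and $\omega_j^++\omega_j^-=1$, so $0<\bar\delta_j\le C_j$. We need two lemmas.

**Lemma 2.** *If $\sum_jC_j\le1$, then $\sum_jt_jC_j/\bar\delta_j\le1$.*

*Proof.* Let $D=1-\frac12(\mathbb E^+Q-\mathbb E^-Q)$. Differentiate the identity
$$m_0=\tfrac{1+m_0}2\,\mathbb E^+Q+\tfrac{1-m_0}2\,\mathbb E^-Q$$
with respect to $g_j$. We have $\partial m_0=\operatorname{Cov}(x_0,x_j)=a_js_j^2$ and $\partial\,\mathbb E^\pm Q=\operatorname{Var}^\pm(x_j)\,\mathbb E^\pm\delta_j$. Hence $Da_j=(1-\rho_j^2)\bar\delta_j$. It follows that $D>0$ and $Dt_j=(1-b_j)\bar\delta_j$.

In the monotone coupling of $\mathbb P^+$ and $\mathbb P^-$, leaf $j$ disagrees with probability $b_j$. Therefore
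$$D\ge1-\sum_jb_jC_j\ge\sum_j(1-b_j)C_j=D\sum_jt_jC_j/\bar\delta_j.\qquad∎$$

**Lemma 3.** *Let $U=\sum_kJ_kx_k$ be a sum over at most $\Delta$ independent spins, and let $\tilde U=\sum_kJ_k\tilde x_k$ be an independent copy. Put $\bar J_k=\min\{1,4J_k\}$. If $\sum_k\bar J_k\,\mathbb P(x_k\ne\tilde x_k)\ge\beta$ with $0<\beta\le1$, then*
$$\mathbb P\big(|U-\tilde U|\ge\beta/(8\sqrt\Delta)\big)\ge\beta/50.$$

*Proof.* The variable $Z=\sum_k\bar J_k\mathbf 1[x_k\ne\tilde x_k]$ has $\operatorname{Var}Z\le\mathbb EZ$. By the Paley–Zygmund inequality, $\mathbb P(Z\ge\beta/2)\ge\beta/8$.

Given the set of disagreements, $U-\tilde U$ is a sum of terms $\pm2J_k$ with independent fair signs. Its variance is at least $Z^2/(4\Delta)$, and its fourth moment is at most three times its squared variance. By Paley–Zygmund again, its absolute value is at least half its standard deviation with probability at least $3/16$. ∎

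Now suppose the star is not a wire. Write $f_j=\rho_j/(1+\rho_j)$, $\ell=1-\sup_gF_1$ and $\zeta=1/200$. We first prove $\ell\ge\kappa/\Delta$ under the assumption $\ell\ge0$, and remove that assumption in Step 5. Since we may take $\kappa\le\zeta/512$, we can also assume $\ell\le\zeta/512$.

**Step 1: the maximizer.** By (3), $F_1$ extends continuously to the box $|u_j|\le J_j$. At a point with $|u_j|=J_j$, moving $u_j$ inward by a small $\eta$ raises $f_j$ by order $\sqrt\eta$ and changes the other terms by order at most $\eta$. So the maximum is attained at finite leaf fields. Fix these fields, and order the leaves so that $\rho_1\ge\rho_2\ge\cdots$. There are at least two leaves, since $f_1<1/2$.

Sum out all spins except $x_1,x_2$. The resulting coupling $J'$ satisfies $e^{-4J'}=\Psi(H)$, where $H=h+\sum_{k\ge3}u_k$. As the star is not a wire, $\rho_1\rho_2\le\tanh J'<0.99/1.01$. Thus $\rho_2\le1-\zeta$, and so $f_2\le1/2-\zeta/4$. We obtain
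$$\rho_j\le1-\zeta\quad(j\ge2),\qquad \sum_{j\ge3}f_j\ge\zeta/8.\tag{5}$$

Put $z_j=m_j/s_j$. By (2) and (3), $-\partial\log\rho_j/\partial H_j$ is the intercept of $\mathbb E[x_0\mid x_j]$, which is $s_0(z_0-\rho_jz_j)$. Likewise, $-\partial\log\rho_j/\partial g_j=s_j(z_j-\rho_jz_0)$. Also $\partial H_j/\partial g_k=\rho_ks_k/s_0$ for $k\ne j$. The equations $\partial F_1/\partial g_k=0$ therefore read
$$(1+\rho_k^2)z_k=2\rho_kz_0-(1+\rho_k)^2\Lambda,\qquad \Lambda=\sum_j\frac{\rho_j(z_0-\rho_jz_j)}{(1+\rho_j)^2}.$$
Substituting the first formula into the second gives $\Lambda=Az_0+(F_1-A)\Lambda$, where
$$A=\sum_jf_j\frac{1-\rho_j}{1+\rho_j^2}\ge\frac\zeta2\Big(\frac12-\ell\Big)>\ell.$$
With $\tau=\ell/(A+\ell)\in[0,1/2]$, we get $\Lambda=(1-\tau)z_0$ and
$$z_k=-(1-\tau_k)z_0,\qquad 0\le\tau_k=\tau\frac{(1+\rho_k)^2}{1+\rho_k^2}\le2\tau\le1.$$
After flipping all spins if necessary, we have
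$$m_0\ge0\ge m_k,\qquad s_k\ge s_0\qquad(1\le k\le d).\tag{6}$$

**Step 2: $t_k$ is close to $f_k$.** Since $s_j^{-2}=1+z_j^2$,
$$0\le1-s_0/s_k\le1-s_0^2/s_k^2=m_0^2\big(1-(1-\tau_k)^2\big)\le4\tau m_0^2.$$
Also $1\ge\mathbb E[x_0\mid x_k=1]=m_0+a_k(1-m_k)\ge m_0+\rho_k^2$. Hence
$$0\le f_k-t_k=\frac{\rho_k(1-s_0/s_k)}{1-\rho_k^2}\le4\tau\rho_k(1-\rho_k^2)\le32\tau f_k\frac{1-\rho_k}{1+\rho_k^2}.$$
Summing gives $\sum_k(f_k-t_k)\le32\tau A\le32\ell$.

Let $\mathcal I=\{j\ne1:C_j\le1/2\}$. This set omits at most two leaves, so by (5),
$$1-\sum_jt_j\le33\ell,\qquad \sum_{j\in\mathcal I}t_j\ge\frac\zeta8-32\ell\ge\frac\zeta{16}.\tag{7}$$

**Step 3: the local field fluctuates.** Let $p_k=1-q_k=\mathbb P(x_k=1)$ and $p_k^+=\mathbb P^+(x_k=1)$. Then $p_k^+=p_k+b_kq_0$. By (6),
$$b_kq_0=\rho_kq_k\sqrt{p_kq_0/(q_kp_0)}\le\rho_kq_k.$$
It follows that
$$1-p_k^+\ge q_k(1-\rho_k)\ge\frac{1-\rho_k}2,\qquad \omega_k^+\ge\frac{p_0}{1+\rho_k}\ge\frac14.\tag{8}$$
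Furthermore, $\rho_k\le b_k=p_k^+-\mathbb P^-(x_k=1)\le(1-e^{-4J_k})p_k^+\le\bar J_kp_k^+$. So two independent samples from $\mathbb P^+$ satisfy
$$\bar J_k\,\mathbb P(x_k\ne\tilde x_k)=2\bar J_kp_k^+(1-p_k^+)\ge\rho_k(1-\rho_k).\tag{9}$$

Fix $j\ne1$. Let $y_j=\min_x|Y_j|$ and $X_j=|Y_j|-y_j$. We claim that, for an absolute $\kappa_1\in(0,1]$,
$$\mathbb P^+\big(X_j\ge\kappa_1/\sqrt\Delta\big)\ge\kappa_1.\tag{10}$$

List the leaves other than $j$ in order, and assign them alternately to sets $I$ and $I'$, starting with $1\in I$. By (5), each set has $\sum f_k\ge\zeta/16$. Write $Y_j=h+U+U'$, where $U$ and $U'$ are the sums over $I$ and $I'$. By (9), Lemma 3 applies to $U$ with parameter $(1-\rho_1)\zeta/16$, and to $U'$ with parameter $\beta'=\zeta^2/16$. Put $p'=\beta'/50$ and $\zeta'=\zeta p'/16$.

*Case 1: $1-\rho_1\ge\zeta'$.* Let $\beta=\zeta'\zeta/16\le\beta'$, and take independent copies $\tilde U,\tilde U'$. With probability at least $(\beta/50)^2$, both $|U-\tilde U|$ and $|U'-\tilde U'|$ are at least $\beta/(8\sqrt\Delta)$.

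Choosing one copy of each sum gives four values, each distributed as $Y_j$. On the event above, three of them are pairwise at least $\beta/(8\sqrt\Delta)$ apart. Two of these three lie on the same side of zero, so one has $X_j\ge\beta/(8\sqrt\Delta)$. A union bound over the four values gives (10).

*Case 2: $1-\rho_1<\zeta'$.* Here
$$\mathbb P(x_0=1,\,Q\le0)\le\tfrac12\mathbb E[1-Q^2]\le\tfrac12\mathbb E\operatorname{Var}(x_0\mid x_1)\le\tfrac12(1-\rho_1^2)\le\zeta'.$$
So $\mathbb P^+(Q\le0)\le2\zeta'$. The events $Y_j\le0$ and $x_j=-1$ are independent under $\mathbb P^+$, and together they imply $Q\le0$. By (5) and (8), $\mathbb P^+(Y_j\le0)\le4\zeta'/\zeta=p'/4$.

Now resample only $U'$. With probability at least $p'/2$, the two values of $Y_j$ are positive and differ by at least $\beta'/(8\sqrt\Delta)$. The larger then has $X_j\ge\beta'/(8\sqrt\Delta)$, and a union bound gives (10).

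**Step 4: the slack.** Let $j\in\mathcal I$. Since $C_j$ is attained at $|Y_j|=y_j$,
$$\frac{\cosh2y_j}{\cosh2J_j+\cosh2y_j}\ge\frac{1-C_j}2\ge\frac14.$$
Also $\cosh2Y_j/\cosh2y_j\ge\cosh2X_j\ge1+2X_j^2$. Together these give $C_j/\delta_j\ge1+X_j^2/2$.

By (8) and (10), it follows that $\bar\delta_j\le C_j\big(1-\kappa_1^3/(16\Delta)\big)$. Lemma 2 and (7) now yield
$$33\ell\ge1-\sum_jt_j\ge\sum_{j\in\mathcal I}t_j\Big(\frac{C_j}{\bar\delta_j}-1\Big)\ge\frac{\zeta\kappa_1^3}{256\Delta}.$$
This proves $\ell\ge\kappa/\Delta$, with an absolute $\kappa$, for every non-wire with $\ell\ge0$.

**Step 5: removing the assumption.** Multiply all couplings by $s\in(0,1]$, and let $\Phi(s)=\sup_gF_1$. By Lemma 1(b), each of these stars is $c$-Dobrushin. The function $\Phi$ is continuous: substitute $u_j=sJ_jv_j$ in (3) and maximize over $v\in[-1,1]^d$. Also $\Phi(s)\to0$ as $s\to0$.

The value $\Phi(s)=1$ is impossible, by part (a) for a wire and by Steps 1–4 otherwise. Hence $\Phi(1)<1$, so the assumption $\ell\ge0$ always holds. ∎

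### Reduction to a Tree

We use the following result of Weitz (2006); see Zhang et al. (2011) for general two-spin models. Fix an ordering of the edges at each node of $G$. Let $T$ be the tree of non-backtracking walks from $o$, each stopped when it first revisits a node. Its nodes and edges inherit their parameters from $G$.

A walk that revisits a node is a leaf of $T$. Its spin is fixed to $+1$ or $-1$ according to the order of the two edges of the resulting cycle at the revisited node. The remaining nodes of $T$ are the self-avoiding walks, which we call *free*. **The root of $T$ then has the same marginal as $x_o$.**

Each free node has the same star as its endpoint in $G$. By flipping spins in $T$, we may assume that all its couplings are positive. Summing out the branches behind the neighbors of a free node produces leaf fields for its star. A fixed neighbor corresponds to an infinite leaf field, which Theorem 2 covers by continuity.

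Let $T_0$ be a set of free nodes that contains the root and is closed under taking parents. Let $\Gamma$ be the set of free nodes outside $T_0$ whose parent is in $T_0$. The *truncated tree* is obtained by deleting the descendants of $\Gamma$ and placing arbitrary fields on $\Gamma$.

**Lemma 4.** *Let $\lambda\in[0.9,1]$, and write $f_e=\rho_e/(\lambda+\rho_e)$. Give each edge $e$ between free nodes a weight $w_e\ge1$. Suppose that at every free node, for all leaf fields,*
$$f_{\mathrm{in}}+\sum_{e\text{ to a free child}}w_ef_e\le1,\tag{11}$$
*where $f_{\mathrm{in}}$ belongs to the parent edge and is zero at the root. Let $\operatorname{wt}(v)$ be the product of $\lambda/w_e$ along the path to $v$. Then, in every truncated tree,*
$$\sum_{v\in\Gamma}\frac{\operatorname{Corr}(x_o,x_v)}{\operatorname{wt}(v)}\le1+\frac1\lambda.\tag{12}$$
*The root marginal varies by at most $4\max_{v\in\Gamma}\operatorname{wt}(v)$ as the fields on $\Gamma$ vary. The same bound holds for $W(\alpha)$ whenever $\alpha$ contains the endpoints of all walks in $T_0$.*

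*Proof.* If the path to $v$ has edges $1,\dots,r$, then with $f_0=0$,
$$\frac{\operatorname{Corr}(x_o,x_v)}{\operatorname{wt}(v)}=\prod_{l=1}^r\frac{w_lf_l}{1-f_l}=\frac1{1-f_r}\prod_{l=1}^r\frac{w_lf_l}{1-f_{l-1}}.$$
By (11), the factors of the last product are transition probabilities of a killed walk moving away from the root. This walk hits $\Gamma$ at most once, and $1/(1-f_r)\le1+1/\lambda$. This proves (12).

Next, start all fields $g_v$, $v\in\Gamma$, at $-N$. Raise each at speed $1/s_v$, where $s_v$ is the current standard deviation of $x_v$, and stop it when it reaches $N$. For every free node $v$,
$$\frac d{dt}\arcsin m_v=\sum_{v'\in\Gamma\text{ still moving}}\operatorname{Corr}(x_v,x_{v'}).$$
All terms are nonnegative. If $v$ itself is still moving, the sum is at least 1, so every field stops by time $\pi$.

At the root, the sum is at most $(1+1/\lambda)\max_\Gamma\operatorname{wt}$ by (12). The probability of $x_o=1$ therefore changes by at most
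$$\frac\pi2\Big(1+\frac1\lambda\Big)\max_\Gamma\operatorname{wt}\le4\max_\Gamma\operatorname{wt}.$$
This probability is increasing in every field. Letting $N\to\infty$ gives the bound over all fields in $[-\infty,\infty]^\Gamma$.

Finally, apply Weitz's construction to a localized model on $\alpha$, with the same edge orderings. It contains $T_0$, with the same fixed children. Each $v\in\Gamma$ either remains with a subtree that can be summed out, or has been replaced by a field $J_{ij}\sigma_{ij}$ at its parent. Either effect is reproduced by a field in $[-\infty,\infty]$ at $v$. This bounds $W(\alpha)$. ∎

### Proof of Theorem 3

For a wire, $F_\lambda\le F_{\lambda_c}\le1$. For any other star, $F_\lambda\le F_1/\lambda\le1$. So (11) holds with all $w_e=1$. Taking $T_0$ to be the free nodes of depth less than $r$ gives $W(B_r)\le4\lambda^r$.

For the covariances, differentiate Weitz's identity with respect to $h_v$, as in Chen, Liu and Vigoda (2020). This expresses $\operatorname{Cov}(x_o,x_v)$ as a signed sum of tree covariances over the free copies of $v$. Each tree covariance is at most the corresponding correlation coefficient. By (12),
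$$\sum_v|\operatorname{Cov}(x_o,x_v)|\le1+\sum_{r\ge1}\Big(1+\frac1\lambda\Big)\lambda^r=\frac2{1-\lambda}.\qquad∎$$

### Proof of Corollary 1

Theorems 1 and 3, together with Sections 6.1 and 6.2, give
$$\max\{\lambda_c,\ c(1-1/\Delta)\}\le e^{-1/\xi}\le\min\big\{c,\ \max\{\lambda_c,1-\kappa/\Delta\}\big\}.$$
For $c\ge1/2$, we have $\log(1/\lambda_c)=\operatorname{artanh}L_c=\Theta(\sqrt{1-c})$. Taking logarithms gives the first claim.

For the second, note that $1-\lambda_c\le L_c\le\sqrt{2(1-c)}\le\kappa/\Delta$. Thus $\lambda=\lambda_c$ in Theorem 3, and the chain gives the lower bound. ∎

### Proof of Theorem 4

**Accuracy.** Apply Lemma 4 with $\lambda=1$ and $w_e=e^{\eta\operatorname{cost}(e)}$, where $\eta=\kappa/\Delta\le1/30$. At a non-wire, the left side of (11) is at most $e^\eta(1-\eta)\le1$. At a wire, it is at most
$$F_1+(e^{\eta L}-1)+RL^{-\eta}\le1-\frac L5+2\eta L+3L^{2-\eta}\le1.$$
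Let $T_0$ be the set of enumerated walks. Every $v\in\Gamma$ has cost at least $M$, so $W(\alpha)\le4e^{-\eta M}=\varepsilon$.

**Size.** Call a step *straight* if it leaves a wire along a main edge, and a *turn* otherwise. Call a free node a *start* if it is the root or is reached by a turn.

A straight step into a wire arrives along one of its main edges, so it has at most one straight continuation. Hence the nodes reachable from a start by straight steps form at most two paths, which we call *runs*.

Give each walk the mass $(16\Delta)^{-\text{cost}}$. Consider a run whose successive wires have lengths $L_0,L_1,\dots$. Relative to the start, a turn out of wire $l$ has mass
$$(16\Delta)^{-\sum_{k<l}L_k}\,L_l^{\log(16\Delta)}\le\frac e{16\Delta}\,L_l\,e^{-\sum_{k<l}L_k}.$$
Comparison with an integral gives $\sum_lL_le^{-\sum_{k<l}L_k}\le e^{0.01}$. Each wire has at most $\Delta$ turns, so all these turns have relative mass at most $3/16$. If the run ends at a non-wire, the turns there add at most $1/16$.

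Over both runs, the next starts therefore have at most half the mass of the current start. The total mass of all starts is at most 2, so at most $2(16\Delta)^M$ of them have cost below $M$.

Every straight step costs at least $L_c\ge\sqrt{1-c}$. A run thus contains at most $\min\{n,\,1+M/\sqrt{1-c}\}$ nodes of $T_0$. We conclude that
$$|T_0|\le8M(16\Delta)^M\min\{n,(1-c)^{-1/2}\}.$$
Substituting $M=(\Delta/\kappa)\log(4/\varepsilon)$ completes the proof. ∎

### Proof of Theorem 5

Take the complete tree with root $o$, with $\Delta-1$ children per internal node, and of depth $r=\lfloor\frac\Delta8\log\frac1\varepsilon\rfloor$. Give its edges $\tanh J=\theta:=(1-1/\Delta)/\Delta$. To each leaf attach a path of $N=\lceil1/\log(1/\lambda_c)\rceil$ further nodes, with $\tanh J=\lambda_c$ on the new edges. All fields are zero.

Since $c\ge2/3$, we have
$$\theta<0.38<\lambda_c,\qquad \lambda_c^N\ge\lambda_c/e\ge\tfrac18,\qquad N\ge\tfrac12(1-c)^{-1/2}.$$
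Internal tree nodes have row sum at most $\Delta\theta\le c$. All other nodes have row sum at most $c$ by Section 6.1. So the model is in $\mathcal M(c,\Delta)$.

Suppose $|\alpha|<\frac12N(\Delta-1)^r$. Then at least half of the attached paths contain a node outside $\alpha$. By symmetry, $W(\alpha)$ is at least the mean of $x_o$ when all spins outside $\alpha$ are $+1$. By ferromagnetic monotonicity, this mean does not increase if we fix just one spin on each such path and release the others.

Each of these paths then gives its tree leaf a field of at least $1/8$. Lower these fields to $y_0=1/(8\sqrt\Delta)$. For $0\le y\le y_0$,
$$\theta(1-1/\Delta)\,y\le\operatorname{artanh}(\theta\tanh y)\le\theta y.$$
The upper bound keeps every field in the upward recursion within $[0,y_0]$. The lower bound then shows that the root field is at least $\frac12y_0(1-1/\Delta)^{3r}$. Hence
$$W(\alpha)\ge\frac{e^{-4r/\Delta}}{32\sqrt\Delta}\ge\frac{\sqrt\varepsilon}{32\sqrt\Delta}>\varepsilon.$$
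Every region of width at most $\varepsilon$ therefore has at least $\frac12N(\Delta-1)^r$ nodes. Since $r\ge\frac\Delta{16}\log\frac1\varepsilon$, the claimed bound follows. ∎
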